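# A Short Proof of the Dimension-free Error Bound for Compressive Fisher Discriminants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabán (2015) bounded the generalisation error of the compressive Fisher linear discriminant in terms of the effective dimension, allowing unequal class covariances. We give an elementary proof of this bound with no loss in its constants. The main step controls both extreme eigenvalues of a projected covariance by one Gaussian integration by parts and Markov's inequality. It replaces the Slepian and Gordon inequalities, the Davidson–Szarek theorem and Gaussian concentration of measure. We also sharpen one term of the bound and correct some slips in its printed statement.

**Keywords:** Fisher discriminant, random projection, effective dimension, extreme eigenvalues, Gaussian integration by parts

## 1. Introduction

We study binary classification from a sample $\mathcal T_N$ of $N$ independent copies of $(x,y)\in\mathbb R^d\times\{0,1\}$. The learner sees the inputs only through a $k\times d$ matrix $R$ with i.i.d. standard Gaussian entries, drawn independently of the data. It fits a Fisher linear discriminant (FLD) in $\mathbb R^k$, and we ask how often this classifier errs on a fresh point.

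Durrant & Kabán (2012) analysed FLD in a Gaussian Hilbert space, and Kabán & Durrant (2013) gave conditions under which the error of compressive FLD does not depend on $d$. The result that concerns us is Theorem 6 of Kabán (2015), a paper we cite as [K]. It covers finite samples and unequal class covariances, and it replaces $d$ by the following quantity.

**Definition 1** The *effective dimension* of a non-zero covariance matrix $\Sigma$ is $r(\Sigma)=\operatorname{Tr}(\Sigma)/\lambda_{\max}(\Sigma)$.

The proof sketched in [K] is the only one we know of. We keep its decomposition of the error into three terms and replace the machinery used to bound them. Beyond calculus, linear algebra and Markov's inequality, we use three textbook facts: Gaussian integration by parts, the Wishart law of a Gaussian scatter matrix, and the binomial Chernoff bound.

Section 2 proves the eigenvalue bounds. Section 3 states the theorem, compares it with the printed version, and proves it.

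## 2. Elementary Bounds on the Extreme Eigenvalues of a Wishart Matrix

### 2.1. Background

The difficult part of the theorem is to locate the spectrum of $R\Sigma R^T$ with sharp constants. In [K] the upper edge comes from Slepian's inequality. The lower edge comes from Gordon's inequality, an estimate of Pinelis for the expected norm of a Gaussian vector, and a monotonicity property of ratios of Gamma functions. Both edges then require concentration of Lipschitz functions. This extends the method of Davidson & Szarek (2001) for $\Sigma=I$.

Palias & Kabán (2023) prove a more general upper bound, again by comparison and concentration. Webb & Lynch-Davies (2026) avoid comparison inequalities by a resolvent barrier argument. Their result is for isotropic sub-Gaussian rows, and its lower edge carries correction terms that we cannot afford here.

We use a Gibbs density on a spherical shell. An outlying eigenvalue forces this density to be large on the outer boundary, while integration by parts shows that it is small there on average. Two known ideas lie behind this. Spherical integrals are used to detect extreme eigenvalues in large deviation theory (Guionnet & Husson, 2020). Integrating by parts under a Gibbs measure and discarding a term of known sign is standard for spin glasses (Talagrand, 2011). We have not seen the shell argument itself elsewhere.

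### 2.2. The bounds

For $\epsilon>0$ write
$$\tau=\sqrt k+\epsilon,\qquad \omega=(1+\epsilon)\,e^{-\epsilon-\epsilon^2/2},$$
$$u(\Sigma)=\Big(\sqrt{\operatorname{Tr}\Sigma}+\tau\sqrt{\lambda_{\max}(\Sigma)}\Big)^2,\qquad 
\ell(\Sigma)=\Big(\sqrt{\operatorname{Tr}\Sigma}-\tau\sqrt{\lambda_{\max}(\Sigma)}\Big)_+^2 .$$
For a number $n\ge0$ put $u(n)=(\sqrt n+\tau)^2$ and $\ell(n)=(\sqrt n-\tau)_+^2$, matching the case $\Sigma=I_n$. The symbol $\preceq$ denotes the positive semidefinite order.

**Lemma 2** *Let $\Sigma\ne0$ be a covariance matrix and let $\epsilon\ge2$. Each of the inequalities*
$$\lambda_{\max}(R\Sigma R^T)\le u(\Sigma),\qquad \lambda_{\min}(R\Sigma R^T)\ge \ell(\Sigma)$$
*fails with probability at most $2.1\,\omega$.*

**Proof.** Rescale so that $\lambda_{\max}(\Sigma)=1$, and put $r=\operatorname{Tr}\Sigma=r(\Sigma)$ and $W=R\Sigma R^T$. Take $\sigma=1$ for the first inequality and $\sigma=-1$ for the second, and let $s=\sqrt r+\sigma\tau$. If $s\le0$ there is nothing to prove. Otherwise set
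$$c=\frac{\sigma}{\tau s},\qquad H=c\,(W-s^2I).$$
The inequality fails exactly when $H$ has a positive eigenvalue.

Let $\rho_0=\sqrt k-1$ and $\Omega=\{z\in\mathbb R^k:\rho_0\le\|z\|\le\tau\}$. Define
$$f(z)=\frac{e^{z^THz/2}}{\int_\Omega e^{\zeta^TH\zeta/2}\,d\zeta},\qquad F(\rho)=\int_{\|z\|=\rho}f\,dS,\qquad q(\rho)=\mathrm E\,F(\rho),$$
where $dS$ is surface measure (counting measure if $k=1$). Then $q$ is a probability density on $(\rho_0,\tau]$.

*Step 1: failure puts weight on the outer sphere.* Suppose that $H$ has a unit eigenvector $\nu$ with positive eigenvalue. Write $z=z'+t\nu$ with $z'\perp\nu$. Then $f(z)$ increases with $|t|$. For $\|z'\|<\tau$ let $t_0=(\tau^2-\|z'\|^2)^{1/2}$. If $z\in\Omega$ then
$$0\le t_0-|t|=\frac{\tau^2-\|z\|^2}{t_0+|t|}\le\frac{\tau^2-\rho_0^2}{t_0}\le2(1+\epsilon)\frac{\tau}{t_0}.$$
On each outer hemisphere $dS=(\tau/t_0)\,dz'$. Hence
$$1=\int_\Omega f\le2(1+\epsilon)\int_{\|z'\|<\tau}\big[f(z'+t_0\nu)+f(z'-t_0\nu)\big]\frac\tau{t_0}\,dz'=2(1+\epsilon)F(\tau).$$
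By Markov's inequality,
$$\Pr[\text{failure}]\le2(1+\epsilon)\,q(\tau).\tag{1}$$

*Step 2: $q$ decays at least as fast as the $\chi_k$ density.* Put
$$K=\int_\Omega zz^Tf\,dz,\qquad K_\rho=\int_{\|z\|=\rho}zz^Tf\,dS,\qquad V=R\Sigma^2R^T,\qquad m(\rho)=\mathrm E\operatorname{Tr}(WK_\rho).$$
Gaussian integration by parts states that $\mathrm E\langle R,\Psi(R)\rangle=\mathrm E\operatorname{div}\Psi(R)$ whenever $\Psi$ is smooth and both $\Psi$ and its derivative grow at most polynomially. We apply it to $\Psi=f(z)\,zz^TR\Sigma$, using
$$\operatorname{div}(zz^TR\Sigma)=r\|z\|^2,\qquad\nabla_Rf(z)=c\,f(z)\,(zz^T-K)R\Sigma .$$
To check the growth condition, note that $\zeta^TH\zeta/2$ differs from $z^THz/2$ by at most $\tau$ when $z,\zeta\in\Omega$ are within distance $(1+\|H\|)^{-1}$. So $f\le C(1+\|H\|)^k$ on $\Omega$, with $C$ depending only on $\Omega$. This also justifies differentiating $q$ under the expectation.

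Integrating the resulting identity over $\|z\|=\rho$ gives
$$m=r\rho^2q+c\rho^2\,\mathrm E\operatorname{Tr}(VK_\rho)-c\,\mathrm E\operatorname{Tr}(VK_\rho K).\tag{2}$$
In an eigenbasis of $W$, the function $f$ is even in every coordinate. So $K$ and $K_\rho$ are both diagonal in that basis, and $K_\rho K\succeq0$. Also $0\preceq V\preceq W$. Multiplying (2) by $c$ therefore gives, for either sign of $c$,
$$cm\le cr\rho^2q+c^2\rho^2m.$$
Since $1-c\tau^2=\sqrt r/s>0$, we have $1-c\rho^2>0$ on $[0,\tau]$, and $c/(1-c\rho^2)$ increases there. Thus
$$cm\le\frac{c}{1-c\tau^2}\,r\rho^2q=cs\sqrt r\,\rho^2q .$$
Now differentiate $F(\rho)=\rho^{k-1}\int_{\|z\|=1}f(\rho z)\,dS$ and use $cs(\sqrt r-s)=-1$:
$$\rho q'=(k-1)q+cm-cs^2\rho^2q\le(k-1-\rho^2)\,q.\tag{3}$$

*Step 3: integration.* At $\rho=\sqrt k+t$ with $-1<t\le\epsilon$, inequality (3) reads
$$-\frac{q'}q\ge t+\frac{t\sqrt k+1}{\sqrt k+t}\ge t+\min(t,1).$$
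Integrate from $a\in(-1,2]$ to $\epsilon$. Since $\int_0^\epsilon\min(t,1)\,dt=\epsilon-\frac12$ and $\int_0^a\min(t,1)\,dt\le a^2/2$, we obtain
$$q(\sqrt k+a)\ge q(\tau)\,e^{\epsilon^2/2+\epsilon-1/2}\,e^{-a^2}.$$
The left side has integral at most $1$ over $(-1,2]$, and $\int_{-1}^2e^{-a^2}da>1.6$. By (1), the failure probability is at most $(2\sqrt e/1.6)\,\omega<2.1\,\omega$. ∎

## 3. Application to the Error of the Compressive Fisher Discriminant

Let $N_i$ and $\hat\mu_i$ be the size and sample mean of class $i$, and write $\neg i=1-i$. Put
$$\hat m=\hat\mu_1-\hat\mu_0,\qquad Q_i=\sum_{n:\,y_n=i}R(x_n-\hat\mu_i)(x_n-\hat\mu_i)^TR^T,\qquad Q=Q_0+Q_1 .$$
The pooled covariance estimate of the projected data is $Q/N$, so compressive FLD is the rule
$$\hat h^R(x)=\mathbf 1\Big\{w^TR\Big(x-\frac{\hat\mu_0+\hat\mu_1}2\Big)>0\Big\},\qquad w=Q^{-1}R\hat m .$$
We take the class covariances $\Sigma_i$ to have rank at least $k$. This is implicit in [K], which inverts $R\Sigma_iR^T$.

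Fix any $0\le a_i\le b_i\le\infty$ with $a_i\Sigma_i\preceq\Sigma_{\neg i}\preceq b_i\Sigma_i$, where $b_i=\infty$ imposes no constraint. With the convention $1/0=\infty$, define
$$\tilde\lambda_{\max,i}=\min\Big\{\frac{u(\Sigma_{\neg i})}{\ell(\Sigma_i)},\,b_i\Big\},\qquad
\tilde\lambda_{\min,i}=\max\Big\{\frac{\ell(\Sigma_{\neg i})}{u(\Sigma_i)},\,a_i\Big\}.\tag{4}$$

**Theorem 3 (Theorem 6 of [K])** *Let $x\,|\,y=i\sim\mathcal N(\mu_i,\Sigma_i)$ and $\pi_i=\Pr[y=i]\in(0,1)$. Let $\epsilon>0$ and $\delta\in(0,1)$. Set*
$$\alpha_0=\pi_0(1+\delta),\qquad\beta_0=\pi_0(1-\delta),\qquad\alpha_1=1-\beta_0,\qquad\beta_1=1-\alpha_0,$$
*and suppose that $\beta_1>0$. Put $g(\kappa)=\sqrt\kappa/(1+\kappa)$ and*
$$\Delta=\left[\sqrt{\|\mu_1-\mu_0\|^2+\frac{\operatorname{Tr}(\beta_1\Sigma_0+\beta_0\Sigma_1)}{N\alpha_0\alpha_1}}-\epsilon\sqrt{\frac{\lambda_{\max}(\alpha_1\Sigma_0+\alpha_0\Sigma_1)}{N\beta_0\beta_1}}\right]_+ .$$
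*If $\Sigma_0=\Sigma_1$, let $U_i=u(N-2)$ and $L_i=\ell(N-2)$. Otherwise let*
$$\begin{aligned}U_i&=u(N-2)+u(N\alpha_{\neg i}-1)\,\tilde\lambda_{\max,i}-\ell(N\beta_{\neg i}-1),\\ L_i&=\ell(N-2)+\ell(N\beta_{\neg i}-1)\,\tilde\lambda_{\min,i}-u(N\alpha_{\neg i}-1).\end{aligned}$$
*Suppose that these quantities are defined, with $L_i>0$ and $U_i<\infty$, and put $\tilde\kappa_i=U_i/L_i$. Then, with probability at least $1-10e^{-\epsilon^2/2}-2e^{-\pi_0N\delta^2/3}$ over $\mathcal T_N$ and $R$,*
$$\Pr_{x,y}\big[\hat h^R(x)\ne y\mid\mathcal T_N,R\big]\le\sum_{i=0}^1\pi_i\,\Phi\left(-\frac{[\sqrt k-\epsilon]_+\;\Delta\;g(\tilde\kappa_i)}{\sqrt{\operatorname{Tr}\Sigma_i}+\sqrt{k\lambda_{\max}(\Sigma_i)}}+\frac{\sqrt k+\epsilon}{\sqrt{N\beta_i}}\right),\tag{5}$$
*where $\Phi$ is the standard Gaussian distribution function.*

**Remark 4 (Comparison with the printed statement)** Theorem 3 strengthens [K, eqs. (19)–(23)] in two ways.

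1. The printed theorem takes $\delta=\epsilon\in(0,1)$. In that range $10e^{-\epsilon^2/2}>6$, so read literally it holds vacuously. We allow every $\epsilon>0$.
2. The printed version has an extra $+\epsilon$ in the first denominator of (5), which we remove.

Once the statement has content, three slips need correction.

3. The argument of $\Phi$ is printed as $-[\,\cdot\,]_+$. This positive part is absent from the derivation [K, eq. (25)], and it matters only when the bound for a class exceeds $1/2$. It cannot be kept. Take $d=k=1$, both classes $\mathcal N(0,1)$, $\pi_0=3/4$, $\epsilon=4$ and $\delta=1/10$. The bound would be $1/2$. But the error exceeds $1/2$ whenever $|\hat\mu_1|<|\hat\mu_0|$, an event whose probability tends to $1/3>10e^{-8}$ as $N\to\infty$.
4. In (4) the deviations are $\epsilon\sqrt{\lambda_{\max}(\cdot)}$, where [K] has $\epsilon$. The printed form comes from [K, Lemma 4], which is false without this factor. Indeed, with $d=k=1$ and $\Sigma\to\infty$ it would give $\Pr[|R|>2]\le e^{-\epsilon^2/2}$ for every $\epsilon$. When both $\lambda_{\max}(\Sigma_i)\le1$, our form is at least as tight.
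5. The class indices in the fraction of [K, eq. (23)] are interchanged relative to its derivation [K, eq. (32)]. We follow the derivation.

Finally, [K] takes $a_i,b_i$ to be the extreme eigenvalues of $\Sigma_i^+\Sigma_{\neg i}$, for a generalised inverse $\Sigma_i^+$, assuming in its Section 3.3.1 that the covariances share a column space. This choice is admissible here. Write $\Sigma_{\neg i}=\Sigma_i^{1/2}D\Sigma_i^{1/2}$ with $D$ symmetric and supported on that space. Then $\Sigma_i^+\Sigma_{\neg i}$ has the same eigenvalues as $\Sigma_i^{1/2}\Sigma_i^+\Sigma_i^{1/2}D=D$.

### 3.1. Proof of Theorem 3

We may assume that $10e^{-\epsilon^2/2}<1$, so $\epsilon>2.14$. The binomial Chernoff bound gives $\Pr[|N_0-\pi_0N|>\delta\pi_0N]\le2e^{-\pi_0N\delta^2/3}$. Outside this event,
$$N\beta_i\le N_i\le N\alpha_i,\qquad i=0,1.\tag{6}$$
From now on we condition on labels that satisfy (6).

Let $S_i=R\Sigma_iR^T$. Given $R$ and $\mathcal T_N$, the score of a query point from class $i$ is Gaussian, so the point is misclassified with probability
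$$\Phi\left(\frac{-\frac12w^TR\hat m+(-1)^i\,w^TR(\mu_i-\hat\mu_i)}{\sqrt{w^TS_iw}}\right)\le\Phi(-A_iB_i+C_i).\tag{7}$$
The inequality is Cauchy–Schwarz, with
$$A_i=\|S_i^{-1/2}R\hat m\|,\qquad B_i=\frac{w^TR\hat m}{2A_i\sqrt{w^TS_iw}},\qquad C_i=\|S_i^{-1/2}R(\hat\mu_i-\mu_i)\|.$$
This is essentially the decomposition of Durrant & Kabán (2012) and [K].

For $A_i$ and $C_i$ we need only the following classical Chernoff computation; compare Lemma 1 of Durrant & Kabán (2012).

**Lemma 5** *Let $Y\sim\mathcal N(\mu,\Gamma)$ with $\Gamma\preceq\lambda I$ and $\lambda>0$.*

*(a) $\Pr\big[\|Y\|<\sqrt{\|\mu\|^2+\operatorname{Tr}\Gamma}-\epsilon\sqrt\lambda\,\big]\le e^{-\epsilon^2/2}$.*

*(b) If $\mu=0$ and $T\ge\max(\operatorname{Tr}\Gamma,\lambda)$, then $\Pr\big[\|Y\|>\sqrt T+\epsilon\sqrt\lambda\,\big]\le\omega$.*

**Proof.** We may take $\lambda=1$ and $\Gamma=\operatorname{diag}(\gamma_j)$. For $\theta<1$,
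$$\Lambda(\theta):=2\log\mathrm E\,e^{\theta\|Y\|^2/2}=\sum_j\Big[-\log(1-\theta\gamma_j)+\frac{\theta(\mathrm EY_j)^2}{1-\theta\gamma_j}\Big].$$

(a) Let $M^2=\|\mu\|^2+\operatorname{Tr}\Gamma$; we may assume that $M>\epsilon$. From $-\log(1-t)\le t/(1-t)$ and $\gamma_j\le1$ we get $\Lambda(\theta)\le\theta M^2/(1-\theta)$. Markov's inequality with $\theta=-\epsilon/(M-\epsilon)$ gives the claim.

(b) By convexity in $\gamma_j$, we have $\Lambda(\theta)\le-T\log(1-\theta)$ for $\theta\in(0,1)$. Markov's inequality with $1-\theta=T/(\sqrt T+\epsilon)^2$ bounds the probability by
$$\Big(1+\frac\epsilon{\sqrt T}\Big)^Te^{-\epsilon\sqrt T-\epsilon^2/2}=\exp\Big(-\frac{\epsilon^2}2-\int_0^\epsilon\frac{t\,dt}{1+t/\sqrt T}\Big).$$
This decreases in $T$ and equals $\omega$ at $T=1$. ∎

### 3.2. Lower bound on $A_i$

The vector $\hat m$ is Gaussian with mean $\mu_1-\mu_0$ and covariance $(N_1\Sigma_0+N_0\Sigma_1)/(N_0N_1)$. By (6) and Lemma 5(a), $\|\hat m\|\ge\Delta$ except with probability $e^{-\epsilon^2/2}$.

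Now condition on $\mathcal T_N$, and put
$$v=\hat m/\|\hat m\|,\qquad P=I-vv^T,\qquad\chi=\|Rv\|,\qquad\xi=Rv/\chi .$$
As in the first step of Gaussian bidiagonalisation (Silverstein, 1985), we split $R^T\xi=\chi v+PR^T\xi$. Since $RP$ is independent of $Rv$, the vector $Y_i=\Sigma_i^{1/2}PR^T\xi$ is centred Gaussian with covariance $\Sigma_i^{1/2}P\Sigma_i^{1/2}\preceq\Sigma_i$. Write $\lambda_i=\lambda_{\max}(\Sigma_i)$. By Lemma 5, except with probability $e^{-\epsilon^2/2}+2\omega$,
$$\chi\ge\sqrt k-\epsilon\qquad\text{and}\qquad\|Y_i\|\le\sqrt{\operatorname{Tr}\Sigma_i}+\epsilon\sqrt{\lambda_i}\quad(i=0,1).$$
The Cauchy–Schwarz and triangle inequalities then give
$$A_i\ge\frac{\xi^TR\hat m}{\|\Sigma_i^{1/2}R^T\xi\|}\ge\frac{\chi\,\|\hat m\|}{\chi\sqrt{\lambda_i}+\|Y_i\|}\ge\frac{[\sqrt k-\epsilon]_+\,\Delta}{\sqrt{k\lambda_i}+\sqrt{\operatorname{Tr}\Sigma_i}}.\tag{8}$$
The last step is trivial if $\sqrt k\le\epsilon$. Otherwise it holds because the preceding fraction increases with $\chi$, and the two terms $\pm\epsilon\sqrt{\lambda_i}$ in the denominator cancel.

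### 3.3. Lower bound on $B_i$

It suffices to show that
$$L_iS_i\preceq Q\preceq U_iS_i.\tag{9}$$
To see this, let $J=S_i^{-1/2}QS_i^{-1/2}$ and $z=S_i^{1/2}w$, so that $B_i=z^TJz/(2\|z\|\|Jz\|)$. By (9), $(U_iI-J)(J-L_iI)\succeq0$. As in the usual proof of Kantorovich's inequality,
$$(U_i+L_i)\,z^TJz\ge\|Jz\|^2+U_iL_i\|z\|^2\ge2\sqrt{U_iL_i}\,\|z\|\|Jz\|,$$
and hence
$$B_i\ge g(\tilde\kappa_i).\tag{10}$$

To prove (9), put $n_j=N_j-1$. Given $R$, the whitened scatter matrices $S_j^{-1/2}Q_jS_j^{-1/2}$ are independent and distributed as $G_jG_j^T$, where $G_j$ is a $k\times n_j$ standard Gaussian matrix.

#### 3.3.1. Unequal covariances

Apply Lemma 2 to $\Sigma_0$, $\Sigma_1$, $I_{n_0}$ and $I_{n_1}$. Except with probability $8\times2.1\,\omega$, we have for $j=0,1$
$$\ell(\Sigma_j)I\preceq S_j\preceq u(\Sigma_j)I,\qquad\ell(n_j)S_j\preceq Q_j\preceq u(n_j)S_j .$$
(If $n_j=0$ the second pair is trivial.) The first pair, together with $a_iS_i\preceq S_{\neg i}\preceq b_iS_i$, gives $\tilde\lambda_{\min,i}S_i\preceq S_{\neg i}\preceq\tilde\lambda_{\max,i}S_i$. Summing the second pair over $j$ then gives
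$$\big[\ell(n_i)+\ell(n_{\neg i})\tilde\lambda_{\min,i}\big]S_i\preceq Q\preceq\big[u(n_i)+u(n_{\neg i})\tilde\lambda_{\max,i}\big]S_i.\tag{11}$$
The function $u(n)-n$ is non-negative and increasing, while $\ell(n)-n$ is non-positive and decreasing. As $n_0+n_1=N-2$,
$$\begin{aligned}u(n_i)&\le u(N-2)-n_{\neg i}\le u(N-2)-\ell(n_{\neg i}),\\ \ell(n_i)&\ge\ell(N-2)-n_{\neg i}\ge\ell(N-2)-u(n_{\neg i}).\end{aligned}$$
Insert these in (11). Since $u$ and $\ell$ are non-decreasing, (6) yields (9).

#### 3.3.2. Equal covariances

Here $S_0=S_1$, so $S_i^{-1/2}QS_i^{-1/2}$ is distributed as $GG^T$, with $G=[G_0\;G_1]$ of size $k\times(N-2)$. Lemma 2 applied to $I_{N-2}$ gives (9) except with probability $2\times2.1\,\omega$.

### 3.4. Upper bound on $C_i$

Given $R$, the vector $S_i^{-1/2}R(\hat\mu_i-\mu_i)$ has law $\mathcal N(0,I_k/N_i)$. By Lemma 5(b) and (6), except with probability $2\omega$,
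$$C_i\le\frac{\sqrt k+\epsilon}{\sqrt{N\beta_i}},\qquad i=0,1.\tag{12}$$

### 3.5. Combining the estimates

Substituting (8), (10) and (12) into (7) and averaging over the classes gives (5). Since $\epsilon>2.14$, we have $\omega<0.37\,e^{-\epsilon^2/2}$. The failure probabilities in Sections 3.2–3.4 therefore total at most
$$2e^{-\epsilon^2/2}+(2+16.8+2)\,\omega<10\,e^{-\epsilon^2/2}.$$
Adding the probability that (6) fails completes the proof. ∎

**Remark 6** The theorem extends to trace class covariances on $\ell_2$. Condition on labels satisfying (6), and apply the proof to the first $d$ coordinates. Truncation keeps $a_i,b_i$ admissible, and the other hypotheses hold for large $d$. As $d\to\infty$ the right side of (5) converges, while $R\mu_i$, $S_i$ and the projected sample converge in probability. By the left side of (7), the error is an almost surely continuous function of these quantities, so the bound passes to the limit.

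## 4. Conclusions

The dimension-free error bound for compressive FLD can be proved without the theory of Gaussian processes. Both spectral edges follow from the single differential inequality (3), and the remaining terms need only scalar Chernoff bounds. Bounding the class separation along one direction, instead of through the largest eigenvalue, also removes a deviation term from the final result.

## References

K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366, 2001.

R. J. Durrant, A. Kabán. Error bounds for kernel Fisher linear discriminant in Gaussian Hilbert space. *AISTATS*, JMLR W&CP 22, 337–345, 2012.

A. Guionnet, J. Husson. Large deviations for the largest eigenvalue of Rademacher matrices. *Annals of Probability* 48, 2020.

[K] A. Kabán. Non-asymptotic analysis of compressive Fisher discriminants in terms of the effective dimension. *ACML*, JMLR W&CP 45, 17–32, 2015.

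A. Kabán, R. J. Durrant. Dimension-adaptive bounds on compressive FLD classification. *ALT*, 294–308, 2013.

E. Palias, A. Kabán. Compressive Mahalanobis metric learning adapts to intrinsic dimension. arXiv:2309.05751, 2023.

J. W. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. *Annals of Probability* 13, 1364–1368, 1985.

M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. I. Springer, 2011.

M. Webb, M. Lynch-Davies. Sharp tail bounds for the extreme singular values of sub-Gaussian matrices. arXiv:2612.40048, 2026.
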